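# WHY DOES ADAPTIVE WEIGHTING REDUCE TOTAL VARIANCE? A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

MeanFlow's adaptive weighting replaces the conditional law of the regression target with a reweighted law whose mean may differ. A recent theorem shows that this cannot increase total variance at a stationary prediction when the exponent satisfies $0<p\le1$, proves that the range is sharp, and identifies all radial weights with this guarantee. Its proofs reverse the change of measure and compare the mean shift with the reduction in squared residual. We give a proof that needs neither step. At stationarity the weighted residual has mean zero, so it can be paired with the target centered at its original mean. The inequality then takes one line. Necessity and sharpness follow by comparing the odds of two-point laws. We recover the full statement, including strictness, under the original assumptions.

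## 1 INTRODUCTION

One-step generative models such as MeanFlow are trained with detached weights that shrink as the residual grows (Geng et al., 2025). Several targets are valid at one input, so these weights change the law over which the model averages. Anonymous (2026) proves that, for inverse-residual exponents $0<p\le1$, the selected law has no more total variance than the original law at any stationary prediction. That paper also disproves the guarantee for each $p>1$ and extends the result to general radial weights.

The two variances are taken about different means. The existing proofs handle this by bounding the distance between the means and showing that the decrease in squared residual covers it. We observe that stationarity removes this distance from the calculation altogether. Our contributions are:

- **A direct proof of the inequality.** The chain (6) treats all admissible weights at once, with every expectation taken under the original law.
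- **Necessity and sharpness from one comparison.** On two fixed points, the law with more even odds has the larger variance. This gives both monotonicity conditions and the counterexample for $p>1$.

The theorems are due to Anonymous (2026). Our proofs use none of that paper's results.

## 2 RELATED WORK

**Existing proofs.** Anonymous (2026) gives the only two proofs we know. The first (Appendix A.4 there) combines a $\chi^2$ divergence, the Chapman–Robbins bound, and log-convexity of moments. The second (Appendix A.5 there) is shorter and is the closest to ours. It writes the original law as a reweighting of the selected law by the reciprocal weight. It then decomposes the variance gap into covariances under both laws (Equation 51 there) and signs the pieces with the Cauchy–Schwarz and Chebyshev inequalities. A growth bound on the reciprocal weight supplies integrability.

We apply the same two classical inequalities to different variables, which makes the reverse change of measure, the decomposition, and the growth bound unnecessary. For the converse we use that paper's two-point family, but replace its variance formula and its limits of variances and curvatures with direct comparisons.

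**Classical ingredients.** Pairing a variable with a mean-zero score, recentering, and applying Cauchy–Schwarz is the device behind the Cramér–Rao bound (Rao, 1945). Chebyshev's inequality for oppositely ordered functions and its proof by symmetrization are in Hardy et al. (1952, Section 2.17). We include that one-line proof.

**Robust estimation.** Stationary predictions are M-estimates of location (Huber, 1964), and the conditions (4) below are familiar assumptions on weights for M-estimates of scatter (Maronna, 1976). Mathieu (2021, Lemma 6) bounds the second moment of the score by the total variance for a class of concave nondecreasing scores. That bound concerns a different quantity and excludes the redescending scores obtained for $p>1/2$.

## 3 VARIANCE OF THE SELECTED LAW

### 3.1 Radial weights and stationarity

Fix the model input. Let the target $Y\in\mathbb R^d$ have law $\mathbb P$, mean $\mu$, and a finite second moment. All expectations are under $\mathbb P$. For a continuous function $\eta:[0,\infty)\to(0,\infty)$ and a prediction $f\in\mathbb R^d$, put

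$$R=\|Y-f\|^2,\qquad w=\eta(R).$$

In everything below, $\eta$ is bounded or $\mathbb P$ is finitely supported. Hence $w$ is bounded and all expectations are finite.

The prediction $f$ is *stationary* if

$$\mathbb E[w(Y-f)]=0. \tag{1}$$

The *selected law* $\mathbb Q$ has density $w/\mathbb E[w]$ with respect to $\mathbb P$. By (1) its mean is $f$, so the total variances (covariance traces) of the two laws are

$$T_{\mathbb P}=\mathbb E\|Y-\mu\|^2,\qquad T_{\mathbb Q}=\frac{\mathbb E[wR]}{\mathbb E[w]}. \tag{2}$$

Adaptive weighting uses $\eta(s)=(s+\varepsilon)^{-p}$ with $p,\varepsilon>0$. Its stationary predictions are the critical points of the expected radial potential

$$L(f)=\mathbb E\,\rho(f-Y),\qquad \rho(x)=\frac12\int_0^{\|x\|^2}\eta(s)\,\mathrm ds. \tag{3}$$

### 3.2 The variance inequality

**Theorem 1** (Adaptive weights; Anonymous, 2026, Theorem 1)**.** *Let $\eta(s)=(s+\varepsilon)^{-p}$ with any $\varepsilon>0$.*

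*(a) If $0<p\le1$, then $T_{\mathbb Q}\le T_{\mathbb P}$ for every law with a finite second moment and every stationary $f$. The inequality is strict if $R$ is not almost surely constant.*

*(b) If $p>1$, there are a two-point law and a strict local minimum of $L$ at which $T_{\mathbb Q}>T_{\mathbb P}$.*

The proof of (a) uses only that

$$\eta(s)\ \text{is nonincreasing}\qquad\text{and}\qquad s\eta(s)\ \text{is nondecreasing}. \tag{4}$$

For $0<p\le1$ both monotonicities are strict, the second because $s\eta(s)=\frac{s}{s+\varepsilon}\,(s+\varepsilon)^{1-p}$.

*Proof of Theorem 1(a).* Since $w(Y-f)$ has mean zero,

$$\mathbb E[wR]=\mathbb E\langle w(Y-f),\,Y-f\rangle=\mathbb E\langle w(Y-f),\,Y-\mu\rangle. \tag{5}$$

Therefore

$$\boxed{\ \big(\mathbb E[wR]\big)^2\ \le\ T_{\mathbb P}\,\mathbb E[w^2R]\ \le\ T_{\mathbb P}\,\mathbb E[w]\,\mathbb E[wR].\ } \tag{6}$$

The first step is Cauchy–Schwarz applied to (5). The second holds because $w$ and $wR$ are oppositely ordered by (4): for an independent copy $(R',w')$ of $(R,w)$,

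$$\mathbb E[w^2R]-\mathbb E[w]\,\mathbb E[wR]=\tfrac12\,\mathbb E\big[(w-w')(wR-w'R')\big]\le0. \tag{7}$$

If $\mathbb E[wR]=0$, then $T_{\mathbb Q}=0\le T_{\mathbb P}$. Otherwise, dividing (6) by $\mathbb E[w]\,\mathbb E[wR]$ gives $T_{\mathbb Q}\le T_{\mathbb P}$.

If $R$ is nonconstant, then $T_{\mathbb P}>0$, $\mathbb E[wR]>0$, and $R\ne R'$ with positive probability. Strict monotonicity makes (7) strict, and hence $T_{\mathbb Q}<T_{\mathbb P}$. □

This argument also proves the sufficiency half of the general characterization.

**Theorem 2** (Radial weights; Anonymous, 2026, Theorem 7)**.** *A continuous $\eta:[0,\infty)\to(0,\infty)$ satisfies (4) if and only if $T_{\mathbb Q}\le T_{\mathbb P}$ at every stationary prediction of every finitely supported law, in every dimension. Under (4), the inequality extends to all laws with a finite second moment. It is then strict if $R$ is nonconstant and both monotonicities are strict on the essential range of $R$.*

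Appendix A obtains the necessity of (4) and Theorem 1(b) from a single two-point comparison.

## 4 AN EXACT FORMULA FOR THE GAP

This section is not needed for the theorems. It shows that $T_{\mathbb Q}\le T_{\mathbb P}$ also follows from (5) without either classical inequality.

Multiplying $\eta$ by a positive constant changes neither (1) nor $\mathbb Q$, so we may assume $\eta(T_{\mathbb Q})=1$. Then

$$T_{\mathbb P}-T_{\mathbb Q}=\mathbb E\big\|Y-\mu-w(Y-f)\big\|^2+\mathbb E\big[(1-w)(wR-T_{\mathbb Q})\big]. \tag{8}$$

Indeed, the first term equals $T_{\mathbb P}-2\mathbb E[wR]+\mathbb E[w^2R]$ by (5), and the second equals $-T_{\mathbb Q}+2\mathbb E[wR]-\mathbb E[w^2R]$ by (2). Under (4), the factors $1-w$ and $wR-T_{\mathbb Q}$ are both nonnegative when $R\ge T_{\mathbb Q}$ and both nonpositive when $R\le T_{\mathbb Q}$. Both integrands in (8) are therefore nonnegative. Comparing two monotone functions at one point in this way is a standard alternative to symmetrization.

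## 5 CONCLUSION

The variance guarantee for adaptive weighting requires no estimate of the mean shift. Stationarity allows the target to be recentered, and the two conditions on the weight enter only by ordering $w$ and $wR$ oppositely. Two-point laws show that neither condition can be dropped.

## AI USE STATEMENT

An AI system developed the proofs and wrote this paper.

## REPRODUCIBILITY STATEMENT

Section 3 and Appendix A contain every step of the proofs. None relies on numerical computation.

## REFERENCES

Anonymous. What does one-step flow matching learn with adaptive weighting? Under review at ICLR 2027, 2026.

Zhengyang Geng, Mingyang Deng, Xingjian Bai, J. Zico Kolter, and Kaiming He. Mean Flows for one-step generative modeling. In *Advances in Neural Information Processing Systems*, volume 38, 2025.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

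Peter J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1):73–101, 1964.

Ricardo A. Maronna. Robust M-estimators of multivariate location and scatter. *The Annals of Statistics*, 4(1):51–67, 1976.

Timothée Mathieu. Concentration study of M-estimators using the influence function. *arXiv preprint arXiv:2104.04416*, 2021.

C. Radhakrishna Rao. Information and the accuracy attainable in the estimation of statistical parameters. *Bulletin of the Calcutta Mathematical Society*, 37:81–91, 1945.

## A REMAINING PROOFS

### A.1 Two-point laws and necessity

**Lemma 3** (Comparison of odds)**.** *Let $0<u<v$, and let $\mathbb P$ put masses on $-u$ and $v$ in the ratio $v\eta(v^2):u\eta(u^2)$. Then $f=0$ is stationary, and $T_{\mathbb Q}\le T_{\mathbb P}$ holds there if and only if*

$$u^2\eta(u^2)\le v^2\eta(v^2)\qquad\text{and}\qquad\eta(v^2)\le\eta(u^2). \tag{9}$$

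*Proof.* Weighting at $f=0$ turns the odds into $v:u$. The selected law thus has mean zero, which is stationarity. A law on these two points with masses $q$ and $1-q$ has variance $q(1-q)(u+v)^2$. So $T_{\mathbb Q}\le T_{\mathbb P}$ exactly when the odds of $\mathbb P$ are at least as even as those of $\mathbb Q$, that is,

$$\frac uv\ \le\ \frac{v\eta(v^2)}{u\eta(u^2)}\ \le\ \frac vu.$$

Clearing denominators gives (9). □

*Proof of Theorem 2.* The proof of Theorem 1(a) gives the inequality for any weight satisfying (4). It gives the strictness claim as well, since $R$ and $R'$ lie in the essential range of $R$ almost surely. Conversely, if the inequality holds for all two-point laws, Lemma 3 yields (9) for all $0<u<v$. This is (4) on $(0,\infty)$, and continuity covers $s=0$. □

### A.2 Sharpness of the exponent

*Proof of Theorem 1(b).* Let $p>1$ and $u=\sqrt\varepsilon/(2p)$. Since $s\eta(s)\to0$ as $s\to\infty$, we can choose $v>u$ with $v^2\eta(v^2)<u^2\eta(u^2)$. For the law in Lemma 3, $f=0$ is then stationary and $T_{\mathbb Q}>T_{\mathbb P}$.

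It remains to check that $L''(0)>0$. Put $\psi(x)=\rho'(x)=x(x^2+\varepsilon)^{-p}$. The masses at $-u$ and $v$ are proportional to $\psi(v)$ and $\psi(u)$, and $\psi'$ is even. Hence $L''(0)=\mathbb E\,\psi'(Y)$ is a positive multiple of

$$\frac{\psi'(u)}{\psi(u)}+\frac{\psi'(v)}{\psi(v)}
=\frac1u+\frac1v-\frac{2pu}{u^2+\varepsilon}-\frac{2pv}{v^2+\varepsilon}
\ \ge\ \frac1u+\frac1v-\frac{2p}{\sqrt\varepsilon}
=\frac1v>0,$$

where we used $x^2+\varepsilon\ge2x\sqrt\varepsilon$. Thus $0$ is a strict local minimum of $L$. □
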